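\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tO}{\widetilde O}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\pf}[1]{\medskip\noindent\emph{\textbf{#1:}}\ }
\newcommand{\done}{\hfill$\Box$\medskip}

\title{Estimating the Hurst Parameter under Rough Volatility:\\
A Sharp Limit Theorem for the Log-Scale Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A log price $Y=\mu+\int\sigma\,dB^H$ with $H\in(1/2,1)$ is sampled $N$ times
on a fixed interval. The volatility $\sigma$ is unknown and H\"older continuous
of order $\gamma$. A central limit theorem for the log-scale spectrum is
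proved jointly over a growing number of scales, and a generalized least squares
estimator built on it is shown to be locally asymptotically minimax, with the
exact constant. For $\gamma>1/2$ it attains the Cram\'er--Rao bound of the
constant volatility model, however $\sigma$ depends on $B^H$. For
$1/4<\gamma<1/2$ and $\sigma$ independent of $B^H$ it is asymptotically normal
with standard deviation
\[
\frac{(1-2\gamma)\,\Gamma(H+\frac12)}{4\sqrt\pi\,\Gamma(H+1)}\;
\frac{\log N}{\sqrt N\,\log\log N},
\]
and no estimator does better. The logarithmic loss comes from aliasing between
the volatility and the sampling grid.
\end{abstract}

{\let\thefootnote\relax\footnotetext{\textbf{Key Words:} High-frequency data,
fractional Brownian motion, stochastic volatility, wavelet analysis, log-scale
spectrum, minimax estimation, Lommel polynomials}}

\section{Introduction}

Fractional Brownian motion (fBm) is the standard model of long-range
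dependence, and the slope of the logarithm of the wavelet variance is a
standard estimator of its Hurst parameter $H$; see Abry and Veitch \cite{AV},
Bardet \cite{Ba} and Moulines et al.\ \cite{MRT}. Bayraktar, Poor and Sircar
\cite{BPS} applied this method to one-minute S\&P 500 data, modeling the log
price as an integral of a volatility $\sigma$ against fBm. Their main result
(Theorem 2.1 of \cite{BPS}) says that for constant $\sigma$ the log-scale
spectrum is asymptotically normal, so that generalized least squares (GLS)
estimates $H$ with variance of order $1/N$. For volatility that is H\"older
continuous of order $\gamma>1-H$, their Theorem 2.2 concerns only the limiting
slope and gives no rate.

Later work has gone in two directions. For constant volatility, Brouste and
Fukasawa \cite{BF} and Fukasawa and Takabatake \cite{FT} obtained the
high-frequency efficiency bound and estimators attaining it. For stochastic
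volatility, central limit theorems for power variations are due to Corcuera,
Nualart and Woerner \cite{CNW} (see also \cite{CNP}) and to Barndorff-Nielsen
et al.\ \cite{BCP}. These require $\gamma>1/2$ and do not address efficiency.
Liu and Wang \cite{LW} allow rougher integrands, provided that they are
controlled by the driving fBm and $H\le1/2$.

Here we extend the limit theorem of \cite{BPS} to stochastic volatility, cross
the threshold $\gamma=1/2$, and find the best possible asymptotic variance on
both sides of it (Theorems \ref{spec} and \ref{main}). Below the threshold,
oscillations of $\sigma$ at the sampling frequency bias the usual slope by
$N^{-\gamma}$. This bias can be removed by reweighting the scales, at a cost
that we determine exactly. To our knowledge neither the resulting rate nor the
efficiency statement for $\gamma>1/2$ was known. The closest analogue is the
rate $\sqrt{\log N/N}$ of Iouditsky, Moulines and Soulier \cite{IMS} for the
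memory parameter of a stationary series whose short-memory spectral factor is
analytic.

\subsection{Fractional Brownian Motion and Its Increments}

Let $B^H$ be an fBm with $H\in(1/2,1)$, and put $\alpha=2H-1$. For bounded
functions with bounded support,
\begin{equation}\label{cov}
\cov\Big(\int\phi\,dB^H,\int\phi'\,dB^H\Big)
=H\alpha\iint\phi(t)\phi'(t')|t-t'|^{\alpha-1}dt\,dt'.
\end{equation}
We call $\hat\rho$ the transform of a sequence $\rho$ if
$\rho(k)=\frac1{2\pi}\int_{-\pi}^\pi e^{ik\lambda}\hat\rho(\lambda)d\lambda$.
The autocovariance $r$ of the unit increments of $B^H$ has transform
\[
f(\lambda)=c_H\sum_{l\in\mathbb Z}|\lambda_l|^{-\alpha}\chi(\lambda_l)^2,
\qquad \lambda_l=\lambda+2\pi l,\quad
\chi(\lambda)=\frac{2\sin(\lambda/2)}{\lambda},
\]
where $c_H=\Gamma(2H+1)\sin\pi H$. Thus $f\asymp|\lambda|^{-\alpha}$ on
$[-\pi,\pi]$, and $1/f$ is $\alpha$-H\"older. A dot denotes a derivative in
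$H$. When $\sigma$ is an unknown constant, the information on $H$ per
observation is (see \cite{BF})
\[
\mathcal I(H)=\frac1{4\pi}\int_{-\pi}^{\pi}(\dot f/f-b_H)^2d\lambda,\qquad
b_H=\frac1{2\pi}\int_{-\pi}^\pi\dot f/f\,d\lambda .
\]

Let $I=[-\frac12,\frac12]$ and $\langle x\rangle^z=\sgn(x)|x|^z$. The
contribution to $r$ of the position $u\in I$ within a sampling interval is
\begin{equation}\label{rho}
\rho_u(k)=H\big(\langle k+\tfrac12-u\rangle^\alpha
-\langle k-\tfrac12-u\rangle^\alpha\big),\qquad r=\int_I\rho_u\,du .
\end{equation}

\subsection{Assumptions on the Drift and the Volatility}

We observe $Y_{k/N}$, $0\le k\le N$, where
\[
Y_t=\mu_t+\int_0^t\sigma_s\,dB^H_s .
\]
Fix $R>1$. We assume that, almost surely,
\[
R^{-1}\le\sigma\le R,\qquad |\sigma_t-\sigma_s|\le R|t-s|^\gamma,\qquad
|\mu'_t-\mu'_s|\le R|t-s|^{1/2},
\]
and that one of the following holds:
\begin{itemize}
\item[(A)] $1/4<\gamma\le1/2$, and $\sigma$ is independent of $B^H$;
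\item[(B)] $1/2<\gamma\le1$, with no condition on the joint law of $\sigma$
and $B^H$.
\end{itemize}
The drift may depend on everything. The integral is the limit in probability
of Stieltjes sums, which is a conditional Wiener integral under (A) and a Young
integral under (B). When $H\le3/4$, the condition $\gamma>1-H$ of \cite{BPS}
implies $\gamma>1/4$.

The constants $C$ and $\delta>0$ may change from line to line. The symbols
$\tO$ and $\tO_P$ mean $O$ and $O_P$ up to a power of $\log N$.

Section 2 treats the log-scale spectrum, and Section 3 constructs the estimator
and proves its optimality. The extremal problem that determines the constant is
solved in the Appendix.

\section{The Log-Scale Spectrum}

We compute wavelet coefficients directly from the samples and use all integer
scales $2\le\ell\le K=\lfloor(\log N)^3\rfloor$. With
$\ell_1=\lfloor\ell/2\rfloor$ and $\ell_2=\lceil\ell/2\rceil$, define the Haar
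function and the detail coefficients
\begin{gather*}
\psi_\ell=\sqrt{\ell_1\ell_2/\ell}\,
\big(\ell_1^{-1}1_{[0,\ell_1)}-\ell_2^{-1}1_{[\ell_1,\ell)}\big),\\
d_\ell(k)=\sum_{j=0}^{\ell-1}\psi_\ell(j)\big(Y_{(k+j+1)/N}-Y_{(k+j)/N}\big).
\end{gather*}
As a filter on $Y$ this has two vanishing moments. Split the shifts
$0\le k<JN'$ into $J=\lfloor N^{1/4}\rfloor$ consecutive segments
$\mathcal B_i$ of length $N'=\lfloor(N-K)/J\rfloor$. The scale spectrum of a
segment and the averaged log-scale spectrum are
\[
S_{i\ell}=\frac1{N'}\sum_{k\in\mathcal B_i}d_\ell(k)^2,\qquad
M_\ell=\frac1J\sum_{i=1}^J\log S_{i\ell}.
\]

\subsection{The Scale Spectrum of fBm}

Let $F_j(\lambda)=j^{-1}|\sum_{k=0}^{j-1}e^{ik\lambda}|^2$ be the Fej\'er
kernel. The squared gain of $\psi_\ell$ is
$G_\ell=F_{\ell_1}+F_{\ell_2}-F_\ell$. For $g=\sum g_ke^{ik\lambda}$ write
$\langle g,\rho\rangle=\sum g_k\rho(k)$, and set
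\begin{gather*}
V_\ell=\langle G_\ell,r\rangle=\ell_1^\alpha+\ell_2^\alpha-\ell^\alpha
\asymp\ell^\alpha,\qquad
a_\ell(u)=\frac{\langle G_\ell,\rho_u\rangle}{V_\ell},\\
D_{\ell\ell'}=\frac1{\pi V_\ell V_{\ell'}}\int_{-\pi}^\pi
G_\ell G_{\ell'}f^2d\lambda .
\end{gather*}
To a weight vector $w=(w_2,\dots,w_K)^T$ associate
$g=\sum w_\ell G_\ell/V_\ell$. Then
\begin{equation}\label{dict}
\begin{gathered}
\sum w_\ell=\langle g,r\rangle,\qquad
\sum w_\ell\dot V_\ell/V_\ell=\langle g,\dot r\rangle,\\
w^Ta(u)=\langle g,\rho_u\rangle,\qquad w^TDw=\frac1\pi\int_{-\pi}^\pi g^2f^2 .
\end{gathered}
\end{equation}
Since $G_\ell$ has degree $\ell-1$ and vanishes at $0$, the map $w\mapsto g$ is
a bijection onto the space $\mathcal G$ of real even trigonometric polynomials
of degree less than $K$ with $g(0)=0$.

\subsection{Asymptotic Distribution under Stochastic Volatility}

\begin{theorem}\label{spec}
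Assume (A) or (B). There are a number $c_N$ and a function $\xi_N$ on $I$,
determined by $H$ and $\sigma$, with $\|\xi_N\|_\infty\le CN^{-\gamma}$, and a
centered vector $Z$, determined by $B^H$, such that
\begin{equation}\label{exp}
M_\ell=c_N+\log V_\ell+\int_I\xi_N(u)a_\ell(u)\,du+\frac{Z_\ell}{\sqrt N}
+O_P(N^{-1/2-\delta})
\end{equation}
uniformly in $2\le\ell\le K$. Moreover $\cov(Z)=D+O(N^{-\delta})$, and
\[
w^TZ/\sqrt{w^TDw}\Rightarrow\mathcal N(0,1)
\]
for every deterministic sequence of nonzero vectors $w$. All statements are
uniform in $(\mu,\sigma)$ and in $H$ in compact subsets of $(1/2,1)$.
\end{theorem}

We first record three elementary facts.

\begin{lemma}\label{basic}
(i) If $\phi,\phi'$ are supported in $[k,k+K]$ and $[k',k'+K]$, and
$h=1+|k-k'|$, then the absolute value of (\ref{cov}) is at most
\[
K^C\Big(\Big|\int\phi\Big|\Big|\int\phi'\Big|\,h^{\alpha-1}
+\|\phi\|_\infty\|\phi'\|_\infty h^{\alpha-2}\Big).
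\]
(ii) The eigenvalues of $D$ lie in $[K^{-C},K^C]$.

\noindent(iii) For independent standard normal $\zeta_j$, the standardized sum
$\sum\beta_j(\zeta_j^2-1)$ is asymptotically normal if
$\max\beta_j^2/\sum\beta_j^2\to0$.
\end{lemma}

\pf{Proof} For (i), the case $h\le3K$ is immediate. Otherwise replace
$|t-t'|^{\alpha-1}$ by $|k-k'|^{\alpha-1}$ and use the mean value theorem.

For (ii), the upper bound follows from $G_\ell f\le K^C$. Since $f$ is bounded
below, the lower bound follows once $|w|\le K^C\|g\|_2$. Write
$g=\sum_{j\le K}\beta_jF_j$, so that $\beta_j=j(g_{j+1}-2g_j+g_{j-1})$. With
$w'_\ell=w_\ell/V_\ell$, and $w'_\ell=0$ for $\ell>K$, we have
\[
w'_j=w'_{2j-1}+2w'_{2j}+w'_{2j+1}-\beta_j,\qquad j\ge2.
\]
This recursion has depth $O(\log K)$, which gives the bound.

Part (iii) follows from the Berry--Esseen theorem, as in \cite{BPS}. \done

\pf{Proof of Theorem \ref{spec}} Put $\tilde B_t=N^HB^H_{t/N}$ and
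$\tilde\sigma(t)=\sigma_{t/N}$, and multiply the coefficients by $N^H$, which
only changes $c_N$. Since $\int\psi_\ell=0$, the drift then contributes
$\tO(N^{H-3/2})=O(N^{-1/2-\delta})$ to each coefficient. The driftless spectra
will be seen to be of order $V_\ell$ with probability tending to one, so we may
assume
\[
d_\ell(k)=\int\psi_\ell(t-k)\tilde\sigma(t)\,d\tilde B_t .
\]
Let $z_\ell(k)$ be the same integral with $\tilde\sigma=1$, and define
\[
Z_\ell=\frac{\sqrt N}{JN'}\sum_{k<JN'}\big(z_\ell(k)^2/V_\ell-1\big).
\]
By Lemma \ref{basic}(i), the covariances of the $z_\ell(k)$ are
$\tO(h^{\alpha-2})$. Wick's formula and Parseval's identity give
$\cov(Z)=D+O(N^{-\delta})$. The spectral density $G_\ell f$ of $z_\ell$ is
$\tO(1)$, so the eigenvalues of the quadratic form $w^TZ$ are
$\tO(|w|/\sqrt N)$. Parts (ii) and (iii) of the lemma give asymptotic
normality. It remains to prove (\ref{exp}).

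\emph{Case (A).} Condition on $\sigma$, and let
\[
q_i(t)=\frac1{N'}\sum_{k\in\mathcal B_i}\tilde\sigma(k+t)^2,\qquad
\bar q_i=\int_0^1q_i,\qquad \xi^i(u)=\frac{q_i(u+\frac12)}{\bar q_i}-1 .
\]
Then $\xi^i=O(N^{-\gamma})$, and $q_i(t+j)-q_i(t)=O(K/N')$ for integers
$0\le j<K$ and $t\in[0,1]$. Insert $2xy=x^2+y^2-(x-y)^2$ in (\ref{cov}), where
$x,y$ are the two values of $\tilde\sigma$. For
$\eta_{i\ell}=S_{i\ell}/(\bar q_iV_\ell)-1$ this gives
\[
\EE\eta_{i\ell}=\int_I\xi^ia_\ell\,du+\tO(N^{-2\gamma}+1/N').
\]

For $k\in\mathcal B_i$ write $d_\ell(k)/\sqrt{\bar q_i}=z_\ell(k)+\bar z(k)$.
The integrand of $\bar z(k)$ has supremum $\tO(J^{-\gamma})$ and integral
$\tO(N^{-\gamma})$. By Lemma \ref{basic}(i),
\[
\sum_{k'}\big[\cov(\bar z(k),\bar z(k'))^2+\cov(\bar z(k),z_\ell(k'))^2\big]
=\tO(N^{1-4\gamma}+J^{-2\gamma}).
\]
By Wick's formula and the Cauchy--Schwarz inequality, the sum of
$\bar z^2+2\bar zz_\ell$ over any $p$ shifts therefore has variance
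$O(pN^{-\delta})$. With $\xi_N=J^{-1}\sum_i\xi^i$ we obtain
\[
\frac1J\sum_i\eta_{i\ell}=\int_I\xi_Na_\ell+\frac{Z_\ell}{\sqrt N}
+O_{L^2}(N^{-1/2-\delta}),\qquad
\EE\eta_{i\ell}^2=\tO(N^{-2\gamma}+N^{-3/4}).
\]
In particular $\sum_{i,\ell}\EE\eta_{i\ell}^2\to0$. Hence
$\log(1+\eta)=\eta+O(\eta^2)$ applies to all terms with probability tending to
one. As $2\gamma>1/2$, this proves (\ref{exp}).

\emph{Case (B).} We use only $\gamma>1-H$ until the last step. For $\beta<H$,
the largest $\beta$-H\"older seminorm of $\tilde B$ over the $N$ unit intervals
is $\tO_P(1)$, by Fernique's theorem. Young's inequality \cite{Yo} gives,
uniformly in $k$ and $\ell$,
\[
d_\ell(k)^2=\tilde\sigma(k)^2z_\ell(k)^2+\tO_P(N^{-\gamma}).
\]
Now take $\bar q_i=q_i(0)$, and let $b(k)=\tilde\sigma(k)^2/\bar q_i-1$ and
$\zeta(k)=z_\ell(k)^2/V_\ell-1$. Then
\[
\eta_{i\ell}=\frac1{N'}\sum_{k\in\mathcal B_i}(1+b(k))\zeta(k)
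+\tO_P(N^{-\gamma}).
\]
Standardized Gaussian quadratic forms have uniformly exponential tails. So the
sums of $\zeta$ over all intervals are simultaneously $\tO_P(\sqrt p)$, where
$p$ is the length of the interval.

The sequence $b$ has mean zero on $\mathcal B_i$. Write it as the telescoping
sum of its averages over nested dyadic blocks. The term at level $j$ is
$O((2^j/N)^\gamma)$ and is constant on each of $O(N'2^{-j})$ blocks. Hence
\[
\frac1{N'}\sum_{k\in\mathcal B_i}b(k)\zeta(k)
=\tO_P\big(N^{-\gamma}\max\{1,(N')^{\gamma-1/2}\}\big),
\]
and $\eta_{i\ell}=\tO_P(N^{-3/8}+N^{-\gamma})$, uniformly in $i$ and $\ell$.
For $\gamma>1/2$, expanding the logarithm gives (\ref{exp}) with $\xi_N=0$.
For $1-H<\gamma\le1/2$ it gives the same expansion with remainder
$\tO_P(N^{-\gamma})$, which we use in Section \ref{dep}. \done

Since $V_4=2^\alpha V_2$, the two-scale slope estimator satisfies
\begin{equation}\label{pilot}
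\tilde H:=\frac12+\frac{M_4-M_2}{2\log2}=H+\tO_P(N^{-\min(\gamma,1/2)}).
\end{equation}

\begin{remark}\rm
The aliasing term in (\ref{exp}) cannot be dropped. By (\ref{rho}), the even
function $a_4-a_2$ is a nontrivial finite combination of the functions
$\langle x-u\rangle^\alpha$, $x\in\mathbb Z+\frac12$. Its Taylor coefficients
and a Vandermonde determinant show that it is not constant. So it is not
orthogonal to $\cos2\pi qu$ for some integer $q\ge1$. For $\gamma<1/2$ and
$\sigma_t^2=1+cN^{-\gamma}\cos(2\pi qNt)$, the error of $\tilde H$ is then of
exact order $N^{-\gamma}$.
\end{remark}

\section{Hurst Parameter Estimation}

\subsection{Filtering the Aliasing Term}

We treat the aliasing term as additional noise in the regression. Let
\[
Q=D+\Lambda_N\int_Ia(u)a(u)^Tdu,\qquad \Lambda_N=N^{1-2\gamma}\log N,
\]
and let $X$ be the matrix with rows $(1,\dot V_\ell/V_\ell)$. Our estimator is
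one GLS step from $\tilde H$:
\begin{equation}\label{est}
\hat H=\tilde H+(0,1)\,(X^TQ^{-1}X)^{-1}X^TQ^{-1}(M-\log V),
\end{equation}
with $X,Q,V$ evaluated at $\tilde H$. (If $\tilde H\notin(1/2,1)$, put
$\hat H=\tilde H$.) Define
\[
v_N=\begin{cases}
1/\mathcal I(H),&\gamma>1/2,\\[1ex]
\dfrac{(1-2\gamma)^2\,\Gamma(H+\frac12)^2}{16\pi\,\Gamma(H+1)^2}
\Big(\dfrac{\log N}{\log\log N}\Big)^2,&\gamma<1/2.
\end{cases}
\]

\begin{theorem}\label{main}
Fix $H\in(1/2,1)$, $R>1$ and $\gamma\in(1/4,1]$ with $\gamma\ne1/2$. Let
$\mathcal P_N$ be the set of models satisfying (A) or (B) whose Hurst parameter
$H'$ obeys $|H'-H|\le N^{-1/2}\log N$. Let $\Phi$ be the standard normal
distribution function.

\noindent(i) Uniformly over $\mathcal P_N$,
\[
\sqrt{N/v_N}\,(\hat H-H')\Rightarrow\mathcal N(0,1).
\]
(ii) For every sequence of estimators $T_N$ and every $z>0$,
\[
\liminf_{N\to\infty}\sup_{\PP\in\mathcal P_N}
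\PP\big(\sqrt{N/v_N}\,|T_N-H'|>z\big)\ge2(1-\Phi(z)).
\]
This remains true if the supremum is restricted to $\mu=0$ and deterministic
$\sigma$.
\end{theorem}

The estimator does not use $R$. Hence, for a fixed model, (i) extends by
localization to positive volatilities with random H\"older constants.

The proof follows the duality between minimax linear estimators and hardest
one-dimensional submodels; see Donoho \cite{Do}. The next lemma supplies both
objects. For an even function $\xi$ on $I$, with
$\hat\xi(\lambda)=\int_I\xi(u)\cos\lambda u\,du$, the transform of
$\int_I\xi(u)\rho_u\,du$ is
\[
f_\xi(\lambda)=c_H\sum_l|\lambda_l|^{-\alpha}\chi(\lambda_l)\hat\xi(\lambda_l).
\]

\begin{lemma}\label{key}
For every $\varepsilon>0$ there is $\delta>0$ such that the following hold for
large $N$.

\noindent(a) There is $g\in\mathcal G$ with $\langle g,r\rangle=0$,
$\langle g,\dot r\rangle=1$ and
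\[
\frac1\pi\int_{-\pi}^\pi g^2f^2+\Lambda_N\int_I\langle g,\rho_u\rangle^2du
\le(1+\varepsilon)v_N .
\]
(b) There is an even function $\xi$ on $I$ such that $e=(\dot f-f_\xi)/f$
satisfies
\[
\frac1{4\pi}\int_{-\pi}^\pi e^2\le\frac{1+\varepsilon}{v_N},\qquad
\int_{-\pi}^\pi e^2f=O(1).
\]
If $\gamma>1/2$ then $\xi\equiv b_H$. If $\gamma<1/2$ then
$\|\xi\|_{C^{1/2}}\le N^{1/2-\gamma-\delta}$.
\end{lemma}

\pf{Proof for $\gamma>1/2$} Part (b) is the definition of $\mathcal I(H)$. The
function $(1-\cos\lambda)f$ is bounded and almost everywhere positive. So the
functions $gf$, with $g$ an even trigonometric polynomial vanishing at $0$, are
dense in the even part of $L^2$. The two constraints in (a) are continuous
linear functionals of $gf$. We can therefore approximate
$(\dot f/f-b_H)/(2\mathcal I(H))$, which satisfies them, by a fixed $gf$ which
also satisfies them. Since $\Lambda_N\to0$, (a) follows. \done

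The case $\gamma<1/2$ is proved in the Appendix.

\pf{Proof of Theorem \ref{main}(i)} Write $\|w\|_h^2=w^TQ(h)w$. By the
Gauss--Markov theorem,
$\hat H=\tilde H+w(\tilde H)^T(M-\log V(\tilde H))$, where $w(h)$ minimizes
$\|w\|_h$ subject to
\[
\sum w_\ell=0,\qquad\sum w_\ell\dot V_\ell(h)/V_\ell(h)=1 .
\]
By (\ref{dict}) and Lemma \ref{key}(a), $\|w(H)\|_H^2\le(1+o(1))v_N$. If $g$
corresponds to $w(H)$, and $\xi,e$ are as in Lemma \ref{key}(b), then
\[
1=\langle g,\dot r\rangle=\frac1{2\pi}\int_{-\pi}^\pi gfe
+\int_I\xi(u)\langle g,\rho_u\rangle du .
\]
The last term vanishes when $\xi$ is constant. Otherwise it is at most
$\|\xi\|_\infty\sqrt{2v_N/\Lambda_N}\to0$. Applying the Cauchy--Schwarz
inequality to the first term and letting $\varepsilon\to0$, we conclude that
\begin{equation}\label{var}
w(H)^TD(H)w(H)\sim v_N .
\end{equation}

Next we show that the weights are stable. Let
$|h-H|=\tO(N^{-\min(\gamma,1/2)})$. Near $H$, the entries of $D$, $X$ and
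$a(u)$ are Lipschitz in the Hurst parameter with constant $K^C$. By Lemma
\ref{basic}(ii) and $\gamma>1/4$,
\[
\big|\|w\|_h-\|w\|_H\big|\le K^C(1+\sqrt{\Lambda_N})|h-H|\,|w|
\le N^{-\delta}\|w\|_H .
\]
A vector of size $\tO(1)$ that is feasible at one of $h,H$ becomes feasible at
the other after multiplication by $1+O(N^{-\delta})$. So the two minima agree
up to such a factor, and such a multiple $\bar w$ of $w(h)$ is feasible at $H$.
Minimality gives $\|\bar w-w(H)\|_H^2=\|\bar w\|_H^2-\|w(H)\|_H^2$. Hence
\[
|w(h)-w(H)|=O(N^{-\delta}),\qquad \|w(h)\|_{H'}^2\le2v_N .
\]
By (\ref{pilot}) these bounds hold for $h=\tilde H$ with probability tending
to one.

Now insert (\ref{exp}), at the true parameter $H'$, into (\ref{est}). The first
constraint removes $c_N$. The second cancels $\tilde H-H'$, up to
$\tO(|\tilde H-H'|^2)=o_P(N^{-1/2})$. The aliasing term contributes at most
\[
CN^{-\gamma}\|w(\tilde H)\|_{H'}/\sqrt{\Lambda_N}=o\big(\sqrt{v_N/N}\big).
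\]
Thus $\sqrt N(\hat H-H')=w(H)^TZ+o_P(\sqrt{v_N})$. Theorem \ref{spec},
(\ref{var}) and the Lipschitz bound on $D$ finish the proof. \done

\subsection{Optimality of the Estimator}

For a real function $e$, let $\mathsf T(e)$ be the compression of
multiplication by $e$ to the span of $1,e^{i\lambda},\dots,e^{i(N-1)\lambda}$
in $L^2(f\,d\lambda/2\pi)$. If $N$ observations with spectral density $f(1+e)$
are whitened according to $f$, their covariance becomes
$\mathrm{Id}+\mathsf T(e)$.

\begin{lemma}\label{toep}
The Hilbert--Schmidt and operator norms satisfy
\[
\|\mathsf T(e)\|_{HS}^2\le\frac N{2\pi}\int_{-\pi}^\pi e^2(1+CN^{-\alpha}f),
\qquad\|\mathsf T(e)\|_{op}^2\le\|\mathsf T(e^2)\|_{HS}.
\]
\end{lemma}

\pf{Proof} If $(p_j)$ is an orthonormal basis of the span, then
$\|\mathsf T(e)\|_{HS}^2\le\frac1{2\pi}\int e^2f\sum|p_j|^2$. The sum equals
the maximum of $|p(\lambda)|^2$ over unit vectors $p$. Reproduce $p$ with the
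Dirichlet kernel and apply the Cauchy--Schwarz inequality. This bounds the
maximum by $N$ times the Fej\'er mean of $1/f$, and hence by
$N(1/f+CN^{-\alpha})$. The second claim follows from
$\mathsf T(e)^2\le\mathsf T(e^2)$. \done

\pf{Proof of Theorem \ref{main}(ii)} Let $\tau=\sqrt{v_N/N}$. Take $\xi,e$
from Lemma \ref{key}(b), and extend $\xi$ with period one. For $t$ in a bounded
set consider the model
\[
H_t=H+t\tau,\qquad\mu=0,\qquad
\sigma_s=N^{t\tau}\big(1-\tfrac12t\tau\,\xi(Ns-\tfrac12)\big).
\]
Here $\sigma\to1$ uniformly. Its $\gamma$-H\"older seminorm is zero if
$\gamma>1/2$, and is $O(\tau N^\gamma\|\xi\|_{C^{1/2}})=o(1)$ otherwise. So the
model lies in $\mathcal P_N$ for large $N$. The returns, multiplied by $N^H$,
form a stationary Gaussian sequence with spectral density
\[
f_t(\lambda)=c_{H_t}\sum_l|\lambda_l|^{-\alpha-2t\tau}
\big(\chi(\lambda_l)-\tfrac12t\tau\hat\xi(\lambda_l)\big)^2 .
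\]

By Parseval's identity, $\sum\chi(\lambda_l)^2=1$ and
$\sum\hat\xi(\lambda_l)^2=\|\xi\|_2^2$. Fix $0<\eta<(1-\alpha)/4$ and put
$\varrho=\tau(1+\|\xi\|_2)$. Since $|\lambda_l|\ge|\lambda|$ on $[-\pi,\pi]$,
Taylor's formula gives
\[
|\tau e|\le C\varrho|\lambda|^{-\eta},\qquad
|f_t/f-1-t\tau e|\le C\varrho^2|\lambda|^{-\eta}.
\]
We have $\sqrt N\varrho^2\to0$ because $\gamma>1/4$. Let
$A=\tau\mathsf T(e)$. By Lemma \ref{toep}, the whitened covariance under $t$ is
$\mathrm{Id}+tA+o(1)$ in Hilbert--Schmidt norm, and
\[
\|A\|_{op}\to0,\qquad i_N:=\tfrac12\|A\|_{HS}^2\le1+\varepsilon+o(1).
\]
Let $\zeta$ be the whitened data. Under $t=0$, expanding the determinant and
the inverse shows that the log-likelihood ratio is
\[
\tfrac t2(\zeta^TA\zeta-\operatorname{tr}A)-\tfrac12t^2i_N+o_P(1).
\]

Pass to a subsequence that realizes the lower limit in (ii) and along which
$i_N\to i$. Part (i) excludes $i=0$, for then the laws for different $t$ would
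merge in total variation. By Lemma \ref{basic}(iii) the family is locally
asymptotically normal with information $i\le1+\varepsilon$. For such a family
the H\'ajek--Le Cam theorem \cite[Section II.12]{IH} says that every sequence
of estimators $\hat t$ satisfies
\[
\lim_{T\to\infty}\liminf_N\sup_{|t|\le T}\PP_t(|\hat t-t|>z)
\ge2(1-\Phi(z\sqrt i)).
\]
Take $\hat t=(T_N-H)/\tau$ and let $\varepsilon\to0$. \done

\subsection{Rough Volatility That Depends on the Noise}\label{dep}

Theorem 2.2 of \cite{BPS} allows any dependence between $\sigma$ and $B^H$,
including anticipation. In that generality the optimal rate for $\gamma<1/2$
is $N^{-\gamma+o(1)}$, so the independence in (A) cannot simply be omitted.

\begin{theorem}
Let $1-H<\gamma<1/2$, and allow $\sigma$ to depend on $B^H$. Then
$\tilde H-H=\tO_P(N^{-\gamma})$. For every $\eta>0$ there are two sequences of
such models, with Hurst parameters $H$ and $H+N^{-\gamma-\eta}$, whose
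observation laws are at total variation distance $o(1)$.
\end{theorem}

\pf{Proof} The first claim follows from the end of the proof of Theorem
\ref{spec}. For the second, let $\tau=N^{-\gamma-\eta}$. Construct fBms
$\tilde B,\tilde B'$ with parameters $H,H+\tau$ from the same white noise,
through the spectral representation. Let $\epsilon_k$ be the increment of
$\tilde B'-\tilde B$ on $[k,k+1]$. It has variance $O(\tau^2)$, so
$\max_{k<N}|\epsilon_k|=\tO_P(\tau)$.

Take $q>2/\eta$ and a vector $\phi$ of $q$ linearly independent functions in
$C_c^\infty(0,1)$. The Gaussian vectors $U_k=\int\phi(t-k)\,d\tilde B_t$ have
the same nondegenerate law. Hence $\min_{k<N}|U_k|\ge N^{-2/q}$ with
probability tending to one. On $[k,k+1]$ put
\[
\tilde\sigma(t)=1+\epsilon_k\,U_k^T\phi(t-k)/|U_k|^2 .
\]
With probability tending to one the coefficients of $\phi$ are uniformly
$o(N^{-\gamma})$, so that $\sigma_s=\tilde\sigma(Ns)$ obeys the bounds of
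Section 1.2. When it does not, set $\sigma=1$. When it does,
$\int\tilde\sigma\,d\tilde B$ and $\tilde B'$ have the same unit increments.
The increments of $\tilde B'$ are the returns, multiplied by $N^H$, of the
model with parameter $H+\tau$ and constant volatility $N^\tau$. \done

\section{Conclusion}

For $H\in(1/2,1)$, a suitably weighted regression on the log-scale spectrum is
asymptotically optimal among all estimators. Unknown volatility costs nothing
when $\gamma>1/2$. Independent volatility with $1/4<\gamma<1/2$ costs an
explicit multiple of $\log N/\log\log N$ in standard deviation. The results are
asymptotic, and the estimator takes $\gamma$ as an input. We have not
determined the exact risk at $\gamma=1/2$, or the optimal rate for independent
volatility with $\gamma\le1/4$, where the terms quadratic in the oscillation of
$\sigma$ are no longer negligible.

\appendix
\section{Appendix}

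We prove Lemma \ref{key} for $\gamma<1/2$. Throughout, $x$ runs over
$\mathbb Z+\frac12$, $y=1/x$, and $\Delta U(k)=U(k+\frac12)-U(k-\frac12)$. By
(\ref{rho}),
\begin{equation}\label{delta}
\rho_u=\Delta\big[H\langle x\rangle^\alpha(1-uy)^\alpha\big],\qquad
\dot r=\Delta\big[\langle x\rangle^\alpha\big(2A(y)\log|x|+A_1(y)\big)\big],
\end{equation}
where $A(y)=H\int_I(1-uy)^\alpha du$ and $A_1=\dot A$. These two functions are
even, analytic in $|y|<2$ and finite at $\pm2$, and $A(0)=H$. The problem is
thus to approximate $\log|x|$ by polynomials in $1/x$ on the half-integers.

\subsection{Polynomials on the Reciprocal Half-Integers}

Let $\nu=\sum_x(\pi x)^{-2}\delta_{1/x}$, a probability measure on $[-2,2]$,
and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. Let $\Pi_n$ be the space of
polynomials of degree at most $n$, and put
\[
L=n(n+1)/(2\pi).
\]
A quantity is \emph{negligible} if it is $O(n^{-p})$ for every $p$. Parts
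(iii) and (iv) of the next lemma say that $\Pi_n$ behaves like the space of
functions band-limited to $[-L,L]$.

\begin{lemma}\label{poly}
(i) If $P\in\Pi_n$ and $\|P\|_\nu\le1$, then the coefficients of $P$ are at
most $n^{n(1+o(1))}$ in modulus, and $|P(y)|\le Cne^{L|\im y|}$ for complex
$|y|\le n^{-3/2}$.

\noindent(ii) Let $F$ be analytic in $|y|<2$ and bounded by $C$ on
$\{|y|\le5/3\}\cup\{\pm2\}$. Then $F$ is within $n^{-n(1+o(1))}$ of an element
of $\Pi_n$, uniformly on the support of $\nu$.

\noindent(iii) For fixed $\varepsilon>0$, the $L^2(\nu)$ distance from
$\cos ty$ to $\Pi_n$ is negligible, uniformly in $|t|\le(1-\varepsilon)L$.

\noindent(iv) If $\theta\in C_c^\infty(1,\infty)$ and
$W(y)=\int\theta(\omega)\cos\omega y\,d\omega$, then the projection of $W(Ly)$
onto $\Pi_n$ has negligible norm.
\end{lemma}

\pf{Proof} The orthonormal polynomials of $\nu$ are Lommel polynomials; see
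Dickinson \cite{Di}. We use the following facts on the spherical Bessel
functions $\mathsf j_j$ \cite[\S\S10.49, 10.51, 10.54]{DL}. With
$h_j(t)=\sum_{k\le j}\frac{(j+k)!}{k!(j-k)!}(it/2)^k$,
\begin{gather}
2z\,\mathsf j_j(z)=(-i)^{j+1}e^{iz}h_j(1/z)+i^{j+1}e^{-iz}h_j(-1/z),\notag\\
h_j(t)h_j(-t)=\sum_{k\le j}\binom{2k}{k}4^{-k}\frac{(j+k)!}{(j-k)!}\,t^{2k}.
\label{mod}
\end{gather}
Also $\mathsf j_{j-1}+\mathsf j_{j+1}=(2j+1)\mathsf j_j/z$, and
$2i^j\mathsf j_j$ is the Fourier transform of the $j$th Legendre polynomial on
$[-1,1]$. By Parseval's identity for the basis $e^{i\pi xu}$, the polynomials
\[
p_j(y)=\sqrt{2j+1}\,\frac{\pi x\,\mathsf j_j(\pi x)}{\sin\pi x}
=\frac{\sqrt{2j+1}}2\big[(-i)^jh_j(y/\pi)+i^jh_j(-y/\pi)\big]
\]
are orthonormal in $L^2(\nu)$. They satisfy $yp_j=b_{j+1}p_{j+1}+b_jp_{j-1}$,
with $b_j=\pi/\sqrt{4j^2-1}$ for $j\ge1$ and $b_0=0$.

(i) The coefficients of $h_j$ have absolute sum at most $(1+j)^j$, which gives
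the first claim. Since $(j+k)!/(j-k)!\le(j(j+1))^k$, (\ref{mod}) shows that
$h_j$ has no zeros in $|t|\le1/(3j)$. Factoring $h_j$ over its zeros gives
\[
\log h_j(t)=ij(j+1)t/2+O(j^3|t|^2),\qquad |t|\le1/(6j).
\]
The second claim now follows from $|P|^2\le\sum_{j\le n}|p_j|^2$.

(ii) Subtract the linear interpolant at $\pm2$ and divide by $y^2-4$.
Interpolate the quotient at the points $\pm2/(2j+1)$, where
$1\le j\le k=\lfloor(n-1)/2\rfloor$. These points are at distance at least one
from the circle $|y|=5/3$. Hermite's formula therefore bounds the error at the
remaining points of the support by $C\prod_{j\le k}4/(2j+1)^2\le C/(k!)^2$.

(iii) We use the argument of Combes and Thomas \cite{CT}. The coefficients
$v_j(t)=\int e^{ity}p_j\,d\nu$ solve $v'=i\mathcal Jv$ with
$v(0)=(1,0,\dots)$, where $\mathcal J$ is the Jacobi matrix of the recurrence.
Let $\phi_j=\sum_{1\le k\le\min(j,n)}1/(2b_k)$, so that $\phi_n\sim L$, and let
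$\eta=n^{-3/2}$. The antisymmetric part of
$e^{\eta\phi}\mathcal Je^{-\eta\phi}$ has norm at most
\[
\max_{1\le j\le n}2b_j\sinh\big(\eta/(2b_j)\big)=\eta(1+o(1)).
\]
Hence $\|e^{\eta\phi}v(t)\|\le e^{\eta|t|(1+o(1))}$. For
$|t|\le(1-\varepsilon)L$ and large $n$ this gives
$\sum_{j>n}|v_j(t)|^2\le e^{-\varepsilon\eta L}$, which is negligible.

(iv) Let $P\in\Pi_n$ with $\|P\|_\nu\le1$, and let $y_0=L^{-9/10}$. Since $W$
is a Schwartz function, $\int W(Ly)P\,d\nu$ differs negligibly from
$\int F\,d\nu$, where $F(y)=\varphi(y/y_0)W(Ly)P(y)$ and $\varphi$ is a smooth
cutoff equal to one on $[-1,1]$ and supported in $[-2,2]$. By (i) and Cauchy's
estimates, $|F^{(j)}|\le C_jnL^j$. So the $j$th derivative of $t^{-2}F(1/t)$ is
$O(nt^{-2}L^{-4j/5})$, and it vanishes for $|t|<1/(2y_0)$. By Poisson
summation, up to negligible terms,
\[
\pi^2\int F\,d\nu=\int F(y)\,dy=\int_{-y_0}^{y_0}W(Ly)P(y)\,dy .
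\]
Write $2W=W_++W_-$ with $W_\pm(z)=\int\theta(\omega)e^{\pm i\omega z}d\omega$.
In the half-plane $\pm\im z\ge0$ we have
$|W_\pm(z)|\le C_p|z|^{-p}e^{-|\im z|}$. Move each of the two integrals to the
corresponding semicircle of radius $y_0$. There the integrand is negligible,
by (i). \done

\begin{lemma}\label{real}
Let $P\in\Pi_n$ be even with $\|P\|_\nu\le n^C$. There is an even $\xi$ with
$\|\xi\|_{C^{1/2}}\le n^{n(1+o(1))}$ such that
\[
y^{-2}\Big(H\int_I\xi(u)(1-uy)^\alpha du-P(y)\Big)
\]
is negligible, uniformly on $[-2,2]$.
\end{lemma}

\pf{Proof} Write $P=\sum P_jy^j$. Define a linear functional on polynomials by
$\mathcal L(u^j)=P_j/(H\binom\alpha j)$, and note that
$|\binom\alpha j|\asymp(1+j)^{-1-\alpha}$. Let $U_k$ be the Chebyshev
polynomials of the second kind, let $n'=\lceil n\log^2n\rceil$, and put
\[
\xi(u)=\frac8\pi\sqrt{(1-16u^2)_+}\sum_{k\le n'}\mathcal L(U_k(4\,\cdot))\,
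U_k(4u).
\]
Then $\xi$ is even, and $\int\xi u^jdu=\mathcal L(u^j)$ for $j\le n'$. For
$j\le n$ and $k\le n'$, the coefficient of $u^j$ in $U_k(4u)$ has modulus at
most $(8n')^j/j!\le(8en'/n)^n=n^{o(n)}$. Lemma \ref{poly}(i) and the polynomial
growth in $k$ of $\|U_k\|_{C^1[-1,1]}$ give the bound on $\xi$. Finally, the
Taylor series in $y$ agree through order $n'$, and $|uy|\le1/2$ on the support
of $\xi$. So the displayed error is $O(2^{-n'}\|\xi\|_\infty)$. \done

\subsection{Two Identities for the Gamma Function}

Put $\kappa=\Gamma(H+1)/\Gamma(H+\frac12)$ and
\begin{gather*}
m(z)=2\Gamma(z+1)\cos\frac{\pi z}2
=\frac{2^{z+1}\sqrt\pi\,\Gamma(1+\frac z2)}{\Gamma(\frac{1-z}2)},\\
\Omega(s)=\frac{\Gamma(\frac{3+\alpha-s}2)\,\Gamma(\frac{1-\alpha}2)}
{\Gamma(\frac{1-\alpha-s}2)\,\Gamma(\frac{3+\alpha}2)} .
\end{gather*}
Then $c_H=Hm(\alpha)$ and $\Omega(0)=1$. We shall use the identities
\begin{gather}
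\int_0^\infty\lambda^{-z-1}\sin\lambda x\,d\lambda
=\frac{\pi\langle x\rangle^z}{m(z)},\qquad 0<\re z<1,\label{sine}\\
\Upsilon(s):=\frac{m(\alpha+s)}{m(\alpha)\Omega(s)}
=\kappa\,2^s\frac{\Gamma(1+\frac{\alpha+s}2)}{\Gamma(\frac{3+\alpha-s}2)} .
\label{ups}
\end{gather}
On $\re s=1/2$ the last two gamma factors are complex conjugates. On that line,
therefore,
\begin{equation}\label{line}
|\Upsilon(s)|^2=2\kappa^2,\qquad
|\Gamma(s)\cos\tfrac{\pi s}2|^2=|\Gamma(1-s)\sin\tfrac{\pi s}2|^2=\tfrac\pi2 .
\end{equation}
Finally, if $n\sim c(\frac12-\gamma)\log N/\log\log N$ for a fixed $c>0$, then
\begin{equation}\label{scale}
\frac L{2\kappa^2}\sim c^2v_N,\qquad n^n=N^{c(1/2-\gamma)+o(1)},\qquad
n^3\le K\le n^4\ \text{ for large }N.
\end{equation}
It suffices to prove Lemma \ref{key} with $1+O(\varepsilon)$ in place of
$1+\varepsilon$.

\subsection{The Optimal Weights: Proof of Lemma \ref{key}(a)}

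Choose $n$ as in (\ref{scale}) with $c=1+\varepsilon$. For a function $\theta$
write $\Theta(s)=\int\theta(\omega)\omega^{s-1}d\omega$, and fix a large
integer $p$.

\emph{Step 1: a limiting profile.} There is a real
$\theta\in C_c^\infty(1,\infty)$ such that $\Theta$ vanishes at $1-\alpha$ and
at $1,3,\dots,2p-1$, and
\begin{equation}\label{prof}
\mathcal V:=\frac1{2\pi\Theta(0)^2}\int_{\mathbb R}
\Big|\frac{\Theta}{\Omega}(\tfrac12+it)\Big|^2dt\le1+\varepsilon .
\end{equation}
To see this, take $\theta_0\in C_c^\infty(1,\infty)$ close to $1/\omega$ in
$L^2(1,\infty)$, and start from $\Theta=\Omega\Theta_0$. It vanishes at
$1-\alpha$. By Plancherel's theorem
$\mathcal V=\int\theta_0^2/(\int\theta_0/\omega)^2$, which is close to one.
Since $\Omega$ is analytic and of polynomial growth in $\re s\le3$, shifting
the contour in the Mellin inversion formula shows that $\theta$ is smooth, is
supported in $(1,\infty)$, and is $O(\omega^{-3})$.

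Cut $\theta$ off far out, and restore $\Theta(1-\alpha)=0$ with a small
multiple of a fixed bump function. This changes $\Theta$ and $\Theta'$ by
uniformly small amounts on $0\le\re s\le1$. It changes $\mathcal V$ little,
because $|\Omega(\frac12+it)|\asymp|t|^{1+\alpha}$ at infinity and the only
possible zero of $\Omega$ on the line is the simple zero $1-\alpha$. Finally
multiply $\Theta$ by $\prod_{j=0}^{p-1}(1-b^{s-2j-1})$ with $b$ large. This
replaces $\theta$ by a combination of the dilates $\theta(\cdot/b^k)$, $k\ge0$,
and the multiplier tends to one uniformly on $\re s\le1/2$.

\emph{Step 2: discretization.} Let $W$ be as in Lemma \ref{poly}(iv). Then
$W(y)=O(y^{2p})$ at zero, and the classical Mellin transform of the cosine
gives
\begin{equation}\label{melW}
\int_0^\infty W(y)y^{-s}dy=\Gamma(1-s)\sin\frac{\pi s}2\,\Theta(s),
\qquad\re s<1 .
\end{equation}
Call a quantity \emph{small} if it is $O(n^{C-2p})$, with an exponent $C$ that
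does not depend on $p$.

Since $L/K=O(1/n)$, truncating $W(Ly)$ to $|y|>1/K$ changes it by a small
amount. By Lemma \ref{poly}(i), the same truncation changes squared norms on
$\Pi_n$ by a factor $1-O(n^2/K)$. Let $T$ be the truncated $W(Ly)$ minus its
projection onto the truncated polynomials. Then $T$ is even, vanishes for
$|y|<1/K$, and is orthogonal to $\Pi_n$. By Lemma \ref{poly}(iv),
$\|T-W(L\,\cdot)\|_\nu$ is small. Put
\[
\beta(x)=L\langle x\rangle^{-\alpha-2}T(1/x),\qquad g_k=\sum_{x>|k|}\beta(x).
\]
The resulting $g$ is even and has degree less than $K$. Summation by parts
gives
\begin{equation}\label{parts}
\langle g,\Delta U\rangle=\sum_x\beta(x)U(x),\qquad
2\sin(\lambda/2)\,g(\lambda)=\sum_x\beta(x)\sin\lambda x .
\end{equation}

Let
$\widetilde W(\lambda)=\int_{\mathbb R}\langle t\rangle^{-\alpha-2}W(1/t)
\sin\lambda t\,dt$. This function and its first three derivatives decrease
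rapidly. By Poisson summation,
\begin{equation}\label{pois}
2\sin(\lambda/2)\,g(\lambda)=L^{-\alpha}\widetilde W(L\lambda)
+\epsilon(\lambda),
\end{equation}
where $\epsilon$ is odd and small in $C^3[-\pi,\pi]$. By (\ref{melW}),
$\widetilde W'(0)=2\Gamma(\alpha)\cos(\pi\alpha/2)\,\Theta(1-\alpha)=0$. Hence
$g(0)$ is small.

Repeat the construction with a fixed profile whose transform vanishes at
$1,3,\dots,2p-1$ but not at $1-\alpha$. For that profile
$|g(0)|\asymp L^{1-\alpha}$. Subtracting a small multiple of it, we achieve
$g(0)=0$ and keep all the properties above. Now $g\in\mathcal G$, and
$\epsilon(\lambda)/\lambda^3$ is uniformly small.

\emph{Step 3: bias, slope and variance.} By (\ref{delta}), (\ref{parts}) and
Lemma \ref{poly}(ii),
\begin{equation}\label{bias}
|\langle g,\rho_u\rangle|=\pi^2HL\Big|\int T(y)(1-uy)^\alpha d\nu\Big|
\le n^{-n(1+o(1))},\qquad u\in I.
\end{equation}
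Since $T$ is orthogonal to constants,
\[
\langle g,\dot r\rangle=\sum_x\frac L{x^2}\,T(1/x)
\Big[2H\log\frac{|x|}L+O\Big(\frac{1+|\log|x||}{x^2}\Big)\Big].
\]
Replacing $T(1/x)$ by $W(L/x)$ leaves a Riemann sum. Differentiating
(\ref{melW}) at $s=0$, we find
\[
\langle g,\dot r\rangle\to-2H\int_{\mathbb R}W(y)\log|y|\,dy=2\pi H\,\Theta(0).
\]

By (\ref{pois}) and dominated convergence,
\[
\frac1{\pi L}\int_{-\pi}^\pi g^2f^2\to
\frac{2c_H^2}\pi\int_0^\infty\widetilde W(\lambda)^2\lambda^{-2-2\alpha}
d\lambda .
\]
Formulas (\ref{sine}) and (\ref{melW}) give
\[
\int_0^\infty\widetilde W(\lambda)\lambda^{-\alpha-s-1}d\lambda
=\frac{2\pi\,\Gamma(1-s)\sin(\pi s/2)\,\Theta(s)}{m(\alpha+s)} .
\]
This holds first for $-\alpha<\re s<1-\alpha$. It extends analytically to
$\re s=1/2$, because $\widetilde W(\lambda)=O(\lambda^3)$. Plancherel's theorem,
(\ref{ups}) and (\ref{line}) now yield
\[
\frac{\pi^{-1}\int g^2f^2}{\langle g,\dot r\rangle^2}
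\sim\frac L{2\kappa^2}\,\mathcal V .
\]

Subtract $\langle g,r\rangle G_2/V_2$ from $g$. By (\ref{bias}) this affects
none of the estimates of this step. Then normalize so that
$\langle g,\dot r\rangle=1$. By (\ref{scale}) and (\ref{bias}) the term
containing $\Lambda_N$ tends to zero. By (\ref{prof}) the variance term is at
most $((1+\varepsilon)^3+o(1))v_N$. \done

\subsection{The Least Favorable Volatility: Proof of Lemma \ref{key}(b)}

Choose $n$ as in (\ref{scale}) with $c=1-\varepsilon$.

\emph{Step 1: splitting the logarithm.} Let $\omega_0$ have a smooth density
compactly supported in $(1-2\varepsilon,1-\varepsilon)$. Let $\omega_*$ be
independent of it, with density proportional to
$\omega^{-\alpha}(1-\omega^2)^\alpha$ on $(0,1)$, and let
$\omega_1=\omega_0\omega_*$. The function $B(s)=\EE\omega_0^{-s}$ is entire and
decreases rapidly in vertical strips. The beta integral gives
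$\EE\omega_*^{-s}=1/\Omega(s)$ for $\re s<1-\alpha$.

With $\mathrm{Ci}$ the cosine integral, put
$\varphi_j(y)=-\EE\,\mathrm{Ci}(\omega_j|y|)$ for $j=0,1$. Then
\[
-\log|y|=\varphi_j(y)+E_j(y),\qquad
E_j(y)=E_j(0)+\EE\int_0^{\omega_j}\frac{\cos ty-1}t\,dt .
\]
The Mellin transform of $-\mathrm{Ci}$ is $\Gamma(s)\cos(\pi s/2)/s$, so
\begin{equation}\label{melphi}
\varphi_j(y)=\frac1{2\pi i}\int_{\re s=b}\frac{\Gamma(s)\cos(\pi s/2)}s\,
\EE\omega_j^{-s}\,|y|^{-s}ds,\qquad0<b<1-\alpha .
\end{equation}
For $j=0$ the contour can be moved to the right, so
$\varphi_0(y)=O(|y|^{-b})$ for every $b>0$.

Since $\log|x|=\log L+E_j(Ly)+\varphi_j(Ly)$, we may write
\begin{equation}\label{split}
2A\log|x|+A_1=F+2H\varphi_1(Ly)+2(A-H)\varphi_0(Ly),
\end{equation}
where
\[
F=2A\log L+A_1+2HE_1(Ly)+2(A-H)E_0(Ly).
\]

\emph{Step 2: a volatility reproduces $F$.} We have
$(1-\cos ty)/y^2=\int_0^t(t-t')\cos t'y\,dt'$. Hence $(E_j(Ly)-E_j(0))/y^2$ is
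a mixture of the functions $\cos ty$, $0\le t\le(1-\varepsilon)L$, with total
mass $O(L^2)$. Approximate it by Lemma \ref{poly}(iii), with degree
$\lfloor n-2\sqrt n\rfloor$. Approximate $(A-H)/y^2$ and $(A_1-A_1(0))/y^2$
uniformly by Lemma \ref{poly}(ii), with degree $\lfloor\sqrt n\rfloor$.

After symmetrization this gives an even $P\in\Pi_n$ with $\|P\|_\nu\le n^C$ for
which $\|(F-P)/y^2\|_\nu$ is negligible. Let $\xi$ be given by Lemma
\ref{real}. By (\ref{scale}), $\|\xi\|_{C^{1/2}}\le N^{1/2-\gamma-\delta}$. By
(\ref{delta}) and (\ref{split}),
\begin{equation}\label{resid}
\dot r-\int_I\xi(u)\rho_u\,du
=\Delta\big[2H\langle x\rangle^\alpha\varphi_1(L/x)\big]+\Delta U ,
\end{equation}
where $U$ collects the approximation errors and the last term of (\ref{split}).
Since $|x|^{2\alpha-4}\le Cx^{-2}$, the approximation errors are negligible in
$\ell^2$. Up to a negligible term, therefore,
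\[
\sum_xU(x)^2\le C\sum_x|x|^{2\alpha-4}\varphi_0(L/x)^2=O(L^{2\alpha-3})=o(1/L).
\]
As $1/f$ is bounded, the part of $e$ coming from $\Delta U$ has squared norm
$o(1/L)$ in both $L^2(d\lambda)$ and $L^2(f\,d\lambda)$.

\emph{Step 3: the remaining information.} By (\ref{sine}), for $0<\re z<1$ the
transform of $\Delta\langle x\rangle^z$ is
$m(z)\sum_l\chi(\lambda_l)|\lambda_l|^{-z}$. By (\ref{melphi}) and Fubini's
theorem, the first term on the right of (\ref{resid}) has transform
\[
2c_H\sum_l\chi(\lambda_l)|\lambda_l|^{-\alpha}\Psi(L|\lambda_l|),
\]
where
\[
\Psi(\lambda)=\frac1{2\pi i}\int_{\re s=b}\frac{\Gamma(s)\cos(\pi s/2)}s\,
B(s)\Upsilon(s)\lambda^{-s}ds .
\]
By (\ref{ups}) the integrand is analytic in $\re s>0$. So
$\Psi(\lambda)=O(\lambda^{-b})$ for every $b>0$, and the terms with $l\ne0$ sum
to $O(1/L)$. Take $b=1/2$. Plancherel's theorem, (\ref{line}) and the bound
$|B|^2\le(1-2\varepsilon)^{-1}$ on that line give
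\[
\int_0^\infty\Psi^2=\frac{\kappa^2}2\int_{\mathbb R}
\frac{|B(\frac12+it)|^2}{\frac14+t^2}\,dt\le\frac{\pi\kappa^2}{1-2\varepsilon}.
\]
The factor $c_H\chi(\lambda)|\lambda|^{-\alpha}/f(\lambda)$ is bounded on
$[-\pi,\pi]$ and tends to one at zero. Hence
\[
\frac L{4\pi}\int_{-\pi}^\pi e^2\to\frac2\pi\int_0^\infty\Psi^2
\le\frac{2\kappa^2}{1-2\varepsilon}.
\]
By (\ref{scale}) this is the first bound of Lemma \ref{key}(b). The second
follows from $\Psi(\lambda)=O(\lambda^{-b})$ with $2b+\alpha<1$. \done

\end{document}
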